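# Undecidability of Routing in Continuous Supply Chain Networks with Buffered and Bufferless Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous supply chain network of Göttlich, Herty and Klar, in which a single product is routed through processors that work at full capacity whenever their queues are nonempty. Han, Friesz and Yao wrote the optimization of such a network, with upper bounds on the queues, as a mixed integer program (MIP) on a time grid. We ask whether some grid, or any other finite computation, settles the continuous-time problem. The answer is no if buffers of size zero are allowed. It is undecidable whether overflow can be avoided, even on one fixed acyclic graph with unit throughput times, buffer sizes 0 and 1, a single pulse of inflow and the horizon $[0,10]$. For feasible networks with these buffer sizes, no algorithm approximates the optimal throughput within any constant factor, and there may be no computable routing that avoids overflow. We also give a feasible network of four processors with positive buffers whose MIP is infeasible for every time step dividing the throughput times, and a modified MIP whose values converge to the true optimum. Decidability when all buffers are positive is left open.

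## 1. Introduction

### 1.1. Modeling overview

Continuum models treat the parts in a manufacturing system as a fluid. Armbruster, Degond and Ringhofer [2] derived a conservation law for the density of parts. Göttlich, Herty and Klar [13, 14] placed a queue in front of each processor and joined the processors into a network. In their model the operator chooses how the flow is divided at each vertex. The operator cannot make a processor idle while products are waiting for it.

Han, Friesz and Yao [15] showed that one Lax formula describes a processor together with its queue. They used it to express network optimization as a mixed integer program, and extended the program to finite buffers and inventory costs.

### 1.2. Discretization and decidability

The MIP of [15], like its finite-difference predecessor [10], discretizes first and optimizes afterwards. Convergence results are available for the simulation of supply chains [6] and for the optimization of their inflow [7]. The discrete Lax formula is even exact on a single processor, provided that the cumulative inflow is affine between grid points and the time step divides the throughput time [15, §3.2].

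One might therefore expect a fine enough grid to decide whether a given inflow can be routed without overflow. For classical flows over time, discrete solutions do carry over to continuous time [9]. The known undecidability results for queueing systems [11, 12] concern stability over unbounded time, and they use several customer classes or a general reflection matrix. Here there is one product, the horizon is finite, and the graph may be acyclic.

We show that the expectation fails. Buffer sizes are hard constraints and routing controls are measurable. The results are as follows.

1. Whether overflow can be avoided is undecidable, and in fact $\Pi^0_1$-complete. This holds on a fixed acyclic graph with buffer sizes 0 and 1, where only the flow capacities vary (Theorem 4.3).
2. For feasible networks with buffer sizes 0 and 1, no algorithm approximates the optimal throughput within a constant factor (Theorem 4.4).
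3. Some feasible network with these buffer sizes has no computable admissible flow (Corollary 4.5). With unlimited buffers and inventory weights 0 and 1, it is undecidable whether the minimum inventory cost is zero (Corollary 4.6).
4. Even with positive buffers, the MIP of [15] can be infeasible for every time step dividing the throughput times while the network is feasible (Proposition 5.1). Relaxing one of its constraints restores convergence (Proposition 4.1).

The proof of undecidability has two main ingredients. The first is a pair of queues that can avoid overflow only by switching at a prescribed geometric sequence of times. This provides a clock with infinitely many ticks in one time unit. The second is that a queue with several inlets converts an amount into a duration, and the duration into several amounts. This provides copying and multiplication by constants. Together they let a finite network encode an infinite mixed integer program.

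Section 2 recalls the model. Section 3 carries out the construction, and Section 4 applies it to network optimization. Section 5 presents the four-processor example.

## 2. Supply chain network model

**Definition 2.1 (Continuous supply chain network).** A *network* consists of the following data, all of them rational.

1. A directed graph $G(\mathcal A,\mathcal V)$, possibly with parallel arcs, in which exactly one vertex $d$, the sink, has no outgoing arc. The arcs entering and leaving $v$ form the sets $\mathcal I^v$ and $\mathcal O^v$.
2. For each arc (*processor*) $e$, a flow capacity $\mu^e>0$, a throughput time $T^e>0$ and a buffer size $C^e\ge0$. We also allow $C^e=\infty$.
3. A horizon $[0,T]$ and, for each $v\neq d$, a cumulative external inflow $F^v$ with $F^v(0)=0$, whose rate is a nonnegative step function.

The network is initially empty. Let $Q^e(t)$ be the amount that has joined the queue of $e$ by time $t$. The amount released into the processor is given by the Lax formula
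$$
U^e(t)=\min_{0\le\tau\le t}\{Q^e(\tau)+\mu^e(t-\tau)\},\tag{2.1}
$$
with $U^e(t)=0$ for $t<0$. The queue length is $q^e=Q^e-U^e$.

**Definition 2.2 (Admissible flow).** A *flow* is a family of nondecreasing Lipschitz functions $Q^e$ on $[0,T]$ with $Q^e(0)=0$ and
$$
\sum_{e\in\mathcal O^v}Q^e(t)=F^v(t)+\sum_{e\in\mathcal I^v}U^e(t-T^e),\qquad v\ne d.\tag{2.2}
$$
It is *admissible* if $q^e\le C^e$ on $[0,T]$ for all $e$. Its *throughput* is $\sum_{e\in\mathcal I^d}U^e(T-T^e)$. A network is *feasible* if it has an admissible flow.

Choosing a flow amounts to choosing measurable allocation rates at the vertices [15, §4.1]. We use the standard differential form of (2.1): $U^e$ is the unique Lipschitz function with $U^e(0)=0$ such that
$$
U^e\le Q^e,\qquad 0\le\dot U^e\le\mu^e,\qquad \dot U^e=\mu^e\ \text{ a.e. on }\{Q^e>U^e\}.\tag{2.3}
$$
For uniqueness, note that (2.3) gives $U^e(t)\le Q^e(\tau)+\mu^e(t-\tau)$ for all $\tau\le t$, with equality at the last time $\tau\le t$ at which the queue is empty.

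A processor with $C^e=0$ is called *bufferless*. Its constraint says that $\dot Q^e\le\mu^e$ almost everywhere. Statements about rates are always meant almost everywhere.

By (2.2), all flows share a Lipschitz constant, and (2.1) is continuous in the uniform norm. The admissible flows therefore form a compact set. We write $\Theta$ for their maximum throughput, and set $\Theta=-\infty$ if the network is infeasible.

## 3. Circuit method

It is convenient to remove the delays and to run time backwards. A queue that is *emptied* at full rate while nonempty then becomes a tank that is *fed* at full rate while nonempty. We work with such systems first and return to networks in Section 3.4.

**Definition 3.1 (Circuit).** A *circuit* is a finite directed graph, with loops allowed, that carries the following rational data.

1. Each arc (*pipe*) $a$ has a capacity $c_a>0$.
2. One node is the *ground*. Every other node $v$ has a constant supply $\beta_v$, of either sign.
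3. Some nodes other than the ground are *tanks*. A tank $v$ has an initial content $\xi_v\ge0$ and a designated incoming pipe $\pi(v)$, its *pump*. The remaining nodes other than the ground are *junctions*, and have $\xi_v=0$.

Given measurable rates $f_a:[0,1]\to[0,c_a]$, define the content of each tank and junction by
$$
z_v(0)=\xi_v,\qquad \dot z_v=\beta_v+\sum_{a\text{ into }v}f_a-\sum_{a\text{ out of }v}f_a.\tag{3.1}
$$
The rates form a *run* if $z_v\equiv0$ at every junction and, at every tank,
$$
z_v\ge0,\qquad z_v(1)=0,\qquad f_{\pi(v)}=c_{\pi(v)}\ \text{ on }\{z_v>0\}.\tag{3.2}
$$

No condition is imposed at the ground. A tank whose pump is a loop is called a *reservoir*. Its loop can always be kept saturated, so a reservoir is ordinary storage. Supplies and initial contents that are not specified are zero.

We divide $[0,1)$ into the intervals
$$
I_k=[\,1-2^{-k},\,1-2^{-k-1}),\qquad k=0,1,2,\dots
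$$
For $i\in\{0,1,2,3\}$, *phase $i$* is the union of the $I_k$ with $k\equiv i\pmod 4$, and $\chi_i$ is its indicator function.

### 3.1. A clock

The data of a circuit are constant in time. Nevertheless they can force a pipe to follow the phases exactly.

**Lemma 3.2 (Clock).** *For each $i\in\{0,1,2,3\}$ and each rational $\gamma>0$ one can construct a circuit with a distinguished pipe leaving the ground, called the tap, with the following properties. The circuit has a run, and in every run the tap carries $\gamma(1-\chi_i)$.*

*Proof.* We first treat $i=0$ and $\gamma=3$.

**Construction.** Take a tank $X$ with supply $-30$, a reservoir $\bar X$ with supply $7$, and a junction. The junction receives a rate $u_1\le15$ from $\bar X$ and a rate $u_2\le3$ from the ground. It feeds the pump of $X$, which has capacity $18$ and carries $u=u_1+u_2$. The tap is the pipe carrying $u_2$.

Take a second copy $Y,\bar Y$ of this arrangement, with rates $\tilde u_1,\tilde u_2,\tilde u$. Join $X$ and $Y$ by a pipe of capacity $48$ in each direction, and let $w\in[-48,48]$ be the net rate from $Y$ to $X$. The contents satisfy
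$$
\dot x=u-30+w,\qquad \dot y=\tilde u-30-w,\qquad \dot{\bar x}=7-u_1,\qquad \dot{\bar y}=7-\tilde u_1 .
$$
Here $x>0$ forces $(u_1,u_2)=(15,3)$, and likewise for $y$. The initial state is
$$
(x,y,\bar x,\bar y)=(0,36,0,6).
$$

**Existence.** On $I_0$ put $u=0$, $\tilde u=18$ and $w=30$. The state at time $1/2$ is $(0,15,\frac72,2)$. On $I_1$ put $u=\tilde u=18$ and $w=48$. The state at time $3/4$ is $(9,0,\frac32,0)$.

This is the initial state with the two copies exchanged and all contents divided by 4. The remaining time is also divided by 4. Repeating the two steps at successive scales gives a run. In it, $u_2=0$ in phase 0 and $u_2=3$ in the other phases.

**Rigidity.** Consider any run, and put
$$
L=(x-6\bar x)+7(y-6\bar y),\qquad \tilde L=(y-6\bar y)+7(x-6\bar x).
$$
On $\{y>0\}$ we have $\dot y=-12-w$ and $\dot{\bar y}=-8$, so $\dot L=180+u+6u_1-6w$. Almost everywhere on $\{x=0\}$ we have $\dot x=0$, that is, $w=30-u$. Hence
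$$
\dot L=\begin{cases}6(48-w)&\text{on }\{y>0,\ x>0\},\\ 7u+6u_1&\text{on }\{y>0,\ x=0\}.\end{cases}\tag{3.3}
$$
Thus $L$ is nondecreasing while $y>0$. By symmetry, $\tilde L$ is nondecreasing while $x>0$. Direct substitution also gives
$$
\tilde L=7L+288\,\bar y\quad\text{if }y=0,\qquad\quad L=7\tilde L+288\,\bar x\quad\text{if }x=0.\tag{3.4}
$$

We claim that $\tilde L\le0$ whenever $y=0$. Suppose that $y=0$ and $\tilde L=\delta>0$ at some time. Then $x>0$ at that time, because $\tilde L\le 7x$. Since $x(1)=0$, the function $x$ has a first later zero. There $\tilde L\ge\delta$, so $L\ge7\delta$ by (3.4). This is the same situation with the copies exchanged and $\delta$ replaced by at least $7\delta$. Iterating, $\max\{L,\tilde L\}$ is unbounded on $[0,1]$, which contradicts its continuity. This proves the claim.

Let $s^*$ be the first zero of $y$. Since $L(0)=0$, we have $L(s^*)\ge0$. The claim and (3.4) now give
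$$
L(s^*)=0,\qquad \bar y(s^*)=0 .
$$
As $\bar y(s)=6-8s$ on $[0,s^*]$, it follows that $s^*=3/4$. Moreover $\dot L=0$ on $[0,3/4]$.

By (3.3), wherever $x>0$ on this interval we have $w=48$, and so $\dot x=36$. The zero set of $x$ in $[0,3/4]$ is therefore an interval $[0,\sigma]$. On it, (3.3) gives $u=0$ and hence $w=30$. Finally,
$$
0=y(3/4)=36-42\sigma-60(3/4-\sigma),
$$
so $\sigma=1/2$.

On $[0,3/4]$, the contents and the rates $u_1,u_2,\tilde u_1,\tilde u_2,w$ are thus those of the run constructed above. After exchanging the copies and rescaling, the rest of the run is again a run of the same circuit. Induction proves the lemma for $i=0$ and $\gamma=3$.

**Other phases and amplitudes.** Choose $j\in\{0,1,2,3\}$ with $i+j\equiv0\pmod4$. Replace the initial state by $2^j$ times the state of the above run at time $1-2^{-j}$. Under the time change $s\mapsto1-2^{-j}(1-s)$, runs of the new circuit correspond to continuations of the above run beyond time $1-2^{-j}$. The time change maps $I_k$ onto $I_{k+j}$, so the tap carries $3(1-\chi_i)$. Multiplying all capacities, supplies and contents by $\gamma/3$ completes the proof. ∎

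### 3.2. Switched circuits

A *switched circuit* is defined like a circuit, with two differences. The supply of a node may depend on the phase. A pipe may also be *closed* in some phases, and must then carry zero.

Condition (3.2) is unchanged. Consequently a tank is empty on every interval $I_k$ in which its pump is closed. By continuity it is also empty at both ends of that interval.

**Lemma 3.3 (Removal of switches).** *From a switched circuit one can construct a circuit that contains its tanks, such that the runs of the two systems give exactly the same content histories in those tanks. The initial contents of those tanks are copied, and they affect no other part of the construction.*

*Proof.* Let $a$ be a pipe from $v$ to $w$ that is sometimes closed, and let $\chi$ be the indicator of its closed phases. Subdivide $a$ by a new junction $v'$. Both halves have capacity $c_a$ and are always open, and the second half inherits the role of $a$ as a pump, if any. Give $v'$ the supply $-c_a\chi$, and add $c_a\chi$ to the supply of $v$ unless $v$ is the ground.

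If the second half carries $f$, the first must carry $f+c_a\chi$. The capacity bounds then say exactly that $0\le f\le c_a(1-\chi)$. The net effect on $v$ and $w$ is that of a pipe carrying $f$. This removes all closures.

The supply of any node $v$ can now be written as
$$
\beta-\sum_{i=0}^3\gamma_i(1-\chi_i)
$$
with rational constants $\beta$ and $\gamma_i>0$, because $\sum_i\chi_i=1$. Give $v$ the constant supply $\beta$. Add four clocks from Lemma 3.2, with parameters $(i,\gamma_i)$, and let their taps start at $v$ instead of the ground. Do this for every tank and junction present before the clocks were added.

Any run of the resulting circuit restricts to a run of each clock, since the ground imposes no condition. The taps therefore withdraw exactly $\gamma_i(1-\chi_i)$, and $v$ has the required net supply. Conversely, a run of the switched circuit extends by a run of each clock. ∎

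### 3.3. Infinite mixed integer programs

**Definition 3.4 (Recurrent program).** Let $\mathcal B\subseteq\{1,\dots,m\}$, and let $Z$ be the set of $\zeta\in[0,1]^m$ with $\zeta_i\in\{0,1\}$ for $i\in\mathcal B$. A *recurrent program* consists of a rational point $\zeta^0\in Z$ and finitely many weak rational linear inequalities in a pair $(\zeta,\zeta')$. A *solution* is an infinite sequence $\zeta^1,\zeta^2,\ldots$ in $Z$ such that $(\zeta^{n-1},\zeta^n)$ satisfies the inequalities for every $n\ge1$.

Put $\ell_n=8\cdot16^{-n}$. For $n\ge1$, *round $n$* consists of $I_{4n-4},\dots,I_{4n-1}$. Its phases $0,1,2,3$ have lengths $\ell_n,\ \ell_n/2,\ \ell_n/4,\ \ell_n/8$, and its phase 0 ends at time $1-\ell_n$.

**Proposition 3.5 (Circuit form of a recurrent program).** *From a recurrent program one can construct a circuit with tanks $V_1,\dots,V_m$, among others, such that the solutions of the program are exactly the sequences*
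$$
\zeta^n_i=z_{V_i}(1-\ell_n)/\ell_n\tag{3.5}
$$
*obtained from runs. The point $\zeta^0$ affects only initial contents.*

*Proof.* By Lemma 3.3 it suffices to construct a switched circuit.

Write $\hat\zeta=(\zeta,\mathbf 1-\zeta)\in\mathbb R^{2m}$. The coordinates of $\hat\zeta$ sum to $m$. After clearing denominators and adding large multiples of this identity, the inequalities take the form
$$
A\hat\zeta^{\,n-1}+B\hat\zeta^{\,n}\le b,\tag{3.6}
$$
where all entries of $A$, $B$ and $b$ are positive integers. Fix an integer $p>\max_k\sum_r(2A_{rk}+32B_{rk})$.

**Construction.** For each $i\le m$ take tanks $V_i,V_{m+i}$ and junctions $H_i,G_i$. For each row $r$ of (3.6) take two tanks: $M_r$, which stores a term for the next round, and $P_r$, which tests the row. The pipes are listed below, with $k\in\{i,m+i\}$.

| Pipe | Capacity | Open in phases |
|---|---|---|
| $H_i\to V_k$ (pump) | $p$ | 0, 1 |
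| $V_k\to G_i$ | $p$ | 0 |
| ground $\to H_i$ | $2p$ | 1 |
| $V_k\to M_r$ | $2A_{rk}$ | 1 |
| $V_k\to P_r$ | $32B_{rk}$ | 1 |
| $V_k\to$ ground | $p+2-\sum_r(2A_{rk}+32B_{rk})$ | 1 |
| $P_r\to$ ground | $32b_r$ | 1 |
| $M_r\to P_r$ | $8\sum_kA_{rk}$ | 3 |
| loop at $P_r$ (pump) | $1$ | 0, 1, 3 |
| loop at $M_r$ (pump) | $1$ | 1, 2, 3 |

Put $p_i=p$ for $i\in\mathcal B$ and $p_i=2p$ otherwise. In phase 0, the junction $H_i$ has supply $p_i$ and $G_i$ has supply $1-p_i$. All other supplies vanish. The tank $P_r$ initially holds $\ell_0(A\hat\zeta^0)_r$, and the other tanks are initially empty.

**From a run to a solution.** The pump of $V_k$ is closed in phases 2 and 3. Hence $V_k$ is empty at the start of each round and at the end of each phase 1.

In phase 0 the nodes $H_i,G_i,V_i,V_{m+i}$ are cut off from all others, and their total supply is 1. At time $1-\ell_n$ the two tanks therefore hold $\ell_n\zeta^n_i$ and $\ell_n(1-\zeta^n_i)$ for some $\zeta^n_i\in[0,1]$.

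If $i\in\mathcal B$, the two pumps together carry only $p$ in phase 0. The two tanks cannot then both be nonempty on a subinterval of this phase. By continuity one of them is empty at its end. Thus $\zeta^n\in Z$.

Now consider phase 1. Let $\theta=\ell_n\hat\zeta^n_k$ be the content of $V_k$ at its start, and let $t\ge0$ be the time until $V_k$ is first empty. During this time the pump is saturated, so the amount $\theta+pt$ leaves the tank. The open outlets have total capacity $p+2$, and hence $t\ge\theta/2$. An outlet of capacity $2c$, with $c\ge1$, must therefore carry at least
$$
\theta+pt-(p+2-2c)t\;=\;\theta+2(c-1)t\;\ge\;c\,\theta.\tag{3.7}
$$
Summing over $k$, we find that in this phase

- $M_r$ receives at least $\ell_n(A\hat\zeta^n)_r$;
- $P_r$ receives at least $16\ell_n(B\hat\zeta^n)_r=\ell_{n-1}(B\hat\zeta^n)_r$.

The tank $M_r$ must be empty in the next phase 0. Its whole content therefore passes to $P_r$ in phase 3. It follows that $P_r$ begins round $n$ with at least $\ell_{n-1}(A\hat\zeta^{n-1})_r$; for $n=1$ this is the initial condition.

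The tank $P_r$ must be empty in phase 2. Its only outlet passes at most $32b_r\cdot\ell_n/2=\ell_{n-1}b_r$ in round $n$. This proves (3.6).

**From a solution to a run.** Keep the loops saturated whenever they are open. In round $n$ use the following rates, and let all other rates be zero.

*Phase 0.* The pump of $V_k$ carries $p$, and the pipe $V_k\to G_i$ carries $p-\hat\zeta^n_k$. The exception is when $i\in\mathcal B$ and $\hat\zeta^n_k=0$; then both carry zero. The junctions are balanced, and $V_k$ fills to $\ell_n\hat\zeta^n_k$.

*Phase 1.* Saturate the pump and the open outlets of $V_k$ for the time $\ell_n\hat\zeta^n_k/2$. This empties the tank within the phase and gives equality in (3.7). The ground feeds the pumps through $H_i$. Drain $P_r$ at the constant rate
$$
32(A\hat\zeta^{n-1}+B\hat\zeta^n)_r\le32b_r .
$$
The inflow rate of $P_r$ is nonincreasing during the phase, so its content is concave. That content starts at $\ell_{n-1}(A\hat\zeta^{n-1})_r$ and ends at zero, so it stays nonnegative.

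*Phase 3.* Empty $M_r$ into $P_r$ at the constant rate $8(A\hat\zeta^n)_r$.

Every pump is saturated whenever its tank is nonempty. All contents are $O(\ell_n)$ in round $n$, so they vanish at time 1. We have obtained a run satisfying (3.5). ∎

### 3.4. Network model

It remains to realize a circuit by processors. A pipe carrying $f$ will be represented by a saturated processor that receives $c_a-f$ from one side and $f$ from the other. This is the classical reduction of capacitated flows to a transportation problem [1, §2.4]. The additional work lies in the pumps and the initial contents.

**Proposition 3.6 (Network form of a circuit).** *From a circuit one can construct a rational $R>0$ and an acyclic network with unit throughput times and buffer sizes in $\{0,1\}$, whose only external inflow has rate 1 during $[0,1]$ at one vertex $o$. For every horizon $T\ge7$ the following hold.*

1. *The network is feasible if and only if the circuit has a run. In that case $\Theta=1$.*
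2. *Each tank $v$ corresponds to a processor $e_v$ such that, for every admissible flow, the functions $z_v(s)=R\,q^{e_v}(3-s)$ are the tank contents of a run.*
3. *The initial contents of the circuit affect only $R$ and the flow capacities.*

*Proof.* **Removal of the ground.** Put $\Sigma=\sum_v(\xi_v+\beta_v)$, and choose $K_0>|\Sigma|+\sum_ac_a$. In any run, the net rate $\phi$ into the ground satisfies $|\phi|\le K_0$. Summing (3.1) over the nodes gives $\int_0^1\phi=\Sigma$.

Turn the ground into a reservoir with supply $-K_0$ and initial content $K_0-\Sigma$. Its content at time $s$ is $\int_s^1(K_0-\phi)\ge0$, so this adds no restriction. With the former ground included in the sum, we now have
$$
\sum_v(\xi_v+\beta_v)=0.\tag{3.8}
$$
Give each junction a loop of capacity 1 and call it the pump of that junction. Every node $v$ then has exactly one pump $\pi(v)$.

**Construction.** Choose $K>\sum_ac_a+\sum_v(|\beta_v|+\xi_v)$. Put $\hat c_a=c_a+K$ if $a$ is a pump, and $\hat c_a=c_a$ otherwise. The network has vertices $o$ and $d$, two vertices $S_v,D_v$ for each node, and a vertex $J_a$ for each pipe. Its processors are as follows.

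| Processor | Throughput time | Capacity |
|---|---|---|
| $o\to S_v$ | 1 | $\sigma_v=K-\beta_v+\sum_{a\text{ out of }v}c_a$ |
| $o\to D_v$ | 3 | $\hat c_{\pi(v)}-\xi_v$ |
| $o\to J_{\pi(v)}$ | 5 | $K$ |
| $S_v\to D_v$ | 1 | $2K$ |
| $e_v:\ D_v\to J_{\pi(v)}$ | 1 | $\hat c_{\pi(v)}$ |
| *tail link* $S_v\to J_a$, for $a$ out of $v$ | 2 | $c_a$ |
| *head link* $S_v\to J_a$, for $a\ne\pi(v)$ into $v$ | 2 | $c_a$ |
| $J_a\to d$ | 1 | $\hat c_a$ |

All capacities are positive. Let $R$ be the total capacity leaving $o$, and let products enter at $o$ at rate $R$ during $[0,1]$. If $v$ is a tank, $e_v$ has buffer size $R$, which can never be exceeded. All other processors are bufferless. We write $q_v=q^{e_v}$.

**From an admissible flow to a run.** All processors leaving $o$ must be saturated during $[0,1]$. Hence $S_v$ receives the rate $\sigma_v$ during $[1,2]$. The vertex $D_v$ receives products from $S_v$ during $[2,3]$, and the rate $\hat c_{\pi(v)}-\xi_v$ from $o$ during $[3,4]$.

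Suppose that $q_v(3)>\xi_v$. Then $q_v(4)\ge q_v(3)-\xi_v>0$, so $e_v$ releases at full rate just after time 4. Just after time 5, the vertex $J_{\pi(v)}$ then receives the rate $\hat c_{\pi(v)}+K$. This exceeds the capacity of its only outgoing processor, which is bufferless. Therefore $q_v(3)\le\xi_v$ for all $v$.

By (3.8), the total amount reaching the vertices $S_v$ is
$$
\sum_v\sigma_v=\sum_a\hat c_a+\sum_v\xi_v .
$$
This amount equals the total arriving at the vertices $J_a$ during $[3,4]$, plus $\sum_vq_v(3)$. The arrival rate at $J_a$ is at most $\hat c_a$. Consequently $q_v(3)=\xi_v$ for all $v$, and each $J_a$ receives exactly the rate $\hat c_a$ throughout $[3,4]$.

For $s\in[0,1]$, define $f_a(s)\in[0,c_a]$ so that the tail link delivers $c_a-f_a(s)$ to $J_a$ at time $4-s$. If $a$ is not a pump, its head link then delivers $f_a(s)$ at that time. If $a=\pi(v)$, then $e_v$ releases at rate
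$$
K+f_{\pi(v)}(s)\tag{3.9}
$$
at time $3-s$. By conservation at $S_v$ at time $2-s$, the arrival rate of $e_v$ at time $3-s$ is
$$
K-\beta_v+\sum_{a\text{ out of }v}f_a(s)-\sum_{a\text{ into }v,\ a\neq\pi(v)}f_a(s).\tag{3.10}
$$
Subtracting (3.10) from (3.9) shows that $z_v(s)=q_v(3-s)$ satisfies (3.1). Also $z_v\ge0$ and $z_v(1)=q_v(2)=0$. By (2.3) and (3.9), the pump is saturated wherever $z_v>0$. At a junction $e_v$ is bufferless, so $z_v\equiv0$. Thus $f$ is a run.

**From a run to an admissible flow.** Saturate the processors leaving $o$. At time $2-s$, send $c_a-f_a(s)$ into each tail link, $f_a(s)$ into each head link, and the rate (3.10) into $S_v\to D_v$. These rates sum to $\sigma_v$ at $S_v$, and (3.10) lies in $[0,2K]$.

By the uniqueness in (2.3), $e_v$ has release rate (3.9) and queue $z_v(s)$ at time $3-s$. During $[3,4]$ it releases at full rate, and its queue falls linearly from $\xi_v$ to zero. The vertex $J_{\pi(v)}$ thus receives $\hat c_{\pi(v)}$ during $[3,5]$ and $K$ during $[5,6]$. Every other $J_a$ receives $c_a$ during $[3,4]$. No buffer overflows, and all products reach $d$ by time 7.

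**Normalization.** Divide the capacities, buffer sizes and inflow by $R$. Each processor with throughput time $k>1$ is bufferless, so it can be replaced by a chain of $k$ bufferless processors with unit throughput time and the same capacity. All three assertions follow. ∎

## 4. Optimizing network flow

### 4.1. Time discretization

We first show what a grid can achieve. Let the step $h$ divide $T$ and all $T^e$, and put $t_i=ih$ and $\Delta^e=T^e/h$. Consider variables $Q^e_i,U^e_i$, with $Q^e_0=0$ and $U^e_i=0$ for $i\le0$, subject to
$$
Q^e_i\le Q^e_{i+1},\qquad Q^e_i-U^e_i\le C^e,\qquad \sum_{e\in\mathcal O^v}Q^e_i=F^v(t_i)+\sum_{e\in\mathcal I^v}U^e_{i-\Delta^e}\quad(v\ne d).\tag{4.1}
$$
In these variables, the finite-buffer MIP of [15, §§4.1–4.2] consists of (4.1) and the discrete Lax recursion
$$
U^e_{i+1}=\min\{U^e_i+\mu^eh,\ Q^e_{i+1}\}.\tag{4.2}
$$
Section 5 shows that this program need not converge. We replace (4.2) by
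$$
\min\{U^e_i+\mu^eh,\ Q^e_i\}\ \le\ U^e_{i+1}\ \le\ \min\{U^e_i+\mu^eh,\ Q^e_{i+1}\}.\tag{4.3}
$$
This still needs only one binary variable per processor and time step. Let $\Theta_h$ be the maximum throughput under (4.1) and (4.3), with $\Theta_h=-\infty$ if these constraints are infeasible.

**Proposition 4.1 (A convergent MIP).** *For every network, $\Theta_h\ge\Theta$, and $\Theta_h\to\Theta$ as $h\to0$ through the steps above. If the network is infeasible, then the program (4.1), (4.3) is infeasible for all sufficiently small such $h$.*

*Proof.* Sample an admissible flow on the grid. Then (4.1) and the upper bound in (4.3) hold. If $q^e>0$ throughout $[t_i,t_{i+1}]$, then $U^e_{i+1}=U^e_i+\mu^eh$. Otherwise $U^e(t)=Q^e(t)$ at some time in this interval, so $U^e_{i+1}\ge Q^e_i$. The lower bound holds in both cases, and hence $\Theta_h\ge\Theta$.

Conversely, take solutions of the program along a sequence $h\to0$, and interpolate them linearly. By (4.3) we have $U^e_i\le Q^e_i$, and the slopes of $U^e$ lie in $[0,\mu^e]$. By (4.1), the slopes of $Q^e$ are uniformly bounded. A subsequence therefore converges uniformly. Its limit satisfies (2.2), the buffer bounds and the first two conditions in (2.3).

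Suppose that the limit has $Q^e(t)>U^e(t)$. For small $h$ we then have $Q^e_i\ge U^e_i+\mu^eh$ in a fixed neighborhood of $t$, and (4.3) forces the slope $\mu^e$ there. The limit is thus an admissible flow, and the throughputs converge to its throughput. Both remaining assertions follow. ∎

### 4.2. Finite buffers

A *two-counter machine* has finitely many states, two counters with values in $\{0,1,2,\dots\}$, and finitely many transitions. A transition leads from one state to another and acts on one counter. It either increments the counter, decrements it (which requires a positive value), or tests it for zero (which requires the value zero). The machine halts when no transition can be executed.

These machines simulate Turing machines [18]. In particular, there is a deterministic machine $\mathcal M$ for which the set of $n$ such that $\mathcal M$ halts from the counter values $(n,0)$ is $\Sigma^0_1$-complete, that is, complete among the recursively enumerable sets. The class $\Pi^0_1$ consists of the complements of the recursively enumerable sets.

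**Lemma 4.2 (Program form of a machine).** *From a two-counter machine, deterministic or not, and an initial configuration, one can construct a recurrent program whose solutions correspond to the infinite computations. The binary coordinates record the executed transitions. The initial configuration affects only $\zeta^0$.*

*Proof.* We use the exponential encoding of counters familiar from hybrid automata [16]. Take continuous coordinates $\kappa_1,\kappa_2$, where $2^{-n}$ represents the counter value $n$. Take a binary coordinate $\eta_\omega$ for each state $\omega$, and a binary coordinate $\lambda_j$ for each transition $j$.

To a transition acting on counter $i$, associate the equation $\kappa'_{3-i}-\kappa_{3-i}=0$ together with

- $2\kappa_i'-\kappa_i=0$ for an increment;
- $\kappa_i'-2\kappa_i=0$ for a decrement;
- $\kappa_i-1=0$ and $\kappa'_i-1=0$ for a zero test.

Since $\kappa'_i\le1$, the decrement equation can hold only when the counter is positive.

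Impose $\sum_\omega\eta'_\omega=\sum_j\lambda'_j=1$. For each transition $j$ from $\omega$ to $\omega'$, and each of its equations $E=0$, impose
$$
\lambda'_j\le\eta_\omega,\qquad \lambda'_j\le\eta'_{\omega'},\qquad \pm E\le2(1-\lambda'_j).
$$
Since $|E|\le2$ on the unit cube, these inequalities are vacuous when $\lambda'_j=0$. When $\lambda'_j=1$, they say that transition $j$ is executed. Let $\zeta^0$ encode the initial configuration, with all $\lambda_j=0$. The claim follows by induction on the number of steps. ∎

We can now prove the main result.

**Theorem 4.3 (Undecidability of feasibility).** *Feasibility of continuous supply chain networks is $\Pi^0_1$-complete, and hence undecidable. This remains true when the flow capacities are the only input and the other data are fixed: a suitable acyclic graph, unit throughput times, suitable buffer sizes in $\{0,1\}$, the horizon $[0,10]$, and an inflow of rate 1 during $[0,1]$ at one vertex.*

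*Proof.* Apply Lemma 4.2, Proposition 3.5 and Proposition 3.6 to the machine $\mathcal M$ with counter values $(n,0)$. This gives a network $\mathcal N_n$, computable from $n$, that is feasible if and only if $\mathcal M$ does not halt. The number $n$ affects only $\zeta^0$, hence only initial contents in the circuit, and hence only flow capacities in the network. This proves hardness.

By Proposition 4.1, a network is infeasible if and only if one of countably many finite rational MIPs is infeasible. These can be checked one after another. The infeasible networks are therefore recursively enumerable. ∎

The theorem concerns exact feasibility, which might seem to leave room for approximate optimization. Three more processors turn the question into an all-or-nothing choice.

**Theorem 4.4 (Inapproximability of the throughput).** *Fix a rational $\varepsilon\in(0,1)$. Consider feasible acyclic networks with unit throughput times, buffer sizes in $\{0,1\}$, horizon $[0,10]$ and total inflow 1. No algorithm distinguishes those with $\Theta=1$ from those with $\Theta\le\varepsilon$. In particular, no algorithm approximates $\Theta$ on this class within a constant factor, or within a fixed absolute error below $1/2$.*

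*Proof.* Remove the external inflow of $\mathcal N_n$, and add two vertices $o'$ and $o''$. Products enter at $o'$ at rate $2/\varepsilon$ during $[0,\varepsilon/2]$.

Join $o'$ to $o''$ by a *fast* processor of capacity 1 and a *slow* processor of capacity $\delta$, both with buffer size 1. Here $\delta>0$ is at most $\varepsilon/20$ and at most every capacity in $\mathcal N_n$. Join $o''$ to $o$ by a bufferless processor of capacity 1. The three throughput times are 1.

The new network is feasible: send everything through the slow processor, and then along one path to $d$.

In any admissible flow, the fast and slow processors together release at rate at most 1 during $[0,1]$. The amount that has entered by a time $t\in(0,1)$ exceeds $t$, so at least one of the two queues is positive at that time. They cannot both be positive, because the combined release rate would then be $1+\delta$ on an interval. Since $(0,1)$ is connected, one queue is positive throughout $(0,1)$ and the other is empty throughout.

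If the slow queue is the positive one, the fast processor has no queue and so receives at most $\varepsilon/2$. The slow processor releases at most $10\delta\le\varepsilon/2$. The throughput is then at most $\varepsilon$.

If the fast queue is the positive one, the fast processor releases the entire unit at rate 1 during $[0,1]$. The vertex $o$ then receives the original pulse of $\mathcal N_n$, delayed by 2. By Proposition 3.6 with horizon 8, this case can occur if and only if $\mathcal M$ does not halt, and the throughput 1 is then attained.

Thus $\Theta=1$ if $\mathcal M$ does not halt from $(n,0)$, and $\Theta\le\varepsilon$ if it does. The last assertion follows by taking $\varepsilon$ small. ∎

In particular, on this class no computable rule for choosing $h$ guarantees a prescribed accuracy in Proposition 4.1.

### 4.3. Further consequences

Call a flow *computable* if an algorithm evaluates its functions $Q^e$ at rational times to any requested accuracy. By (2.1) and the Lipschitz bounds, its queue lengths can then be evaluated in the same way.

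**Corollary 4.5 (Noncomputable routing).** *There is a feasible acyclic network, with rational data and buffer sizes in $\{0,1\}$, that has no computable admissible flow.*

*Proof.* Kleene [17] constructed an infinite, decidable, prefix-closed set of binary words with no computable infinite branch. Take a two-counter machine that guesses one bit after another and halts as soon as the guessed word leaves this set. By König's lemma it has an infinite computation. None of its infinite computations is computable.

The corresponding network is feasible. By (3.5) and Proposition 3.6, every admissible flow determines a solution of the recurrent program through
$$
\zeta^n_i=R\,q^{e_{V_i}}(2+\ell_n)/\ell_n .
$$
If the flow were computable, we could evaluate each binary coordinate to accuracy $1/3$ and so determine it. This would give a computable infinite computation, a contradiction. ∎

The inventory cost of [15, §4.2.2] has the continuous-time form $\sum_e\alpha^e\int_0^Tq^e(t)\,dt$.

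**Corollary 4.6 (Inventory cost).** *For acyclic networks with unlimited buffers, horizon $[0,10]$ and weights $\alpha^e\in\{0,1\}$, it is undecidable whether the minimum inventory cost is zero.*

*Proof.* In $\mathcal N_n$, put $\alpha^e=1$ on the bufferless processors and $\alpha^e=0$ on the others, and remove all buffer limits. The minimum is attained by compactness. A flow has cost zero exactly when it is admissible for $\mathcal N_n$. ∎

### 4.4. Comparison with existing approaches

Suppose that processors were allowed to idle, so that the last condition in (2.3) is dropped. All constraints would then be linear. They would be preserved by linear interpolation on any grid of Section 4.1 that contains the break points of the inflows. One finite linear program would therefore solve the continuous problem, in line with [9]. Fluid networks with controlled service and holding costs likewise admit efficient approximation [8]. The undecidability above thus depends on the rule that a processor cannot hold products back.

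Several ideas in the proof have precedents. Systems with piecewise constant derivatives simulate Turing machines [4], and can perform infinitely many steps in finite time [3]. Time-bounded reachability is undecidable for rectangular hybrid automata with rates of both signs [5]. In those models the designer of a reduction may choose the regions or the discrete modes. A supply chain network offers only conservation of one product and the rule (2.3).

The closest results for queues are those of Gamarnik and Katz [11, 12]. Their simulation of counter machines by a Skorokhod problem [12] also uses a subsystem as a clock. It runs for unbounded time and places the machine's logic in the entries of a reflection matrix. Here the horizon is fixed, and both the clock and the arithmetic are obtained from routing constraints, through Lemma 3.2 and inequality (3.7).

## 5. Example

The networks of Section 4 are large and contain bufferless processors. The failure of the grid formulation (4.1)–(4.2) needs neither feature.

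Consider two parallel lines $o\to v_j\to d$, for $j=1,2$, with the following parameters.

| Processor | $T^e$ | $\mu^e$ | $C^e$ |
|---|---|---|---|
| $o\to v_j$ | 1 | 9 | 10 |
| $v_j\to d$ | 1 | 8 | 10 |

Each of $o$, $v_1$ and $v_2$ has an external inflow of rate 18 during $[0,1]$. The horizon is $[0,10]$. The only decision is how to divide the inflow at $o$.

**Proposition 5.1 (A feasible network with infeasible MIPs).** *This network is feasible. No admissible flow has a constant allocation rate on any interval $(0,\eta)$. The program (4.1)–(4.2) is infeasible for every step $h$ that divides the throughput time 1.*

*Proof.* Let $U_j$ be the cumulative release of the processor $o\to v_j$. Both downstream buffers are exactly full at time 1. At time $1+t$, the downstream queue of line $j$ is at least $10+U_j(t)-8t$. Admissibility therefore requires
$$
U_j(t)\le8t,\qquad 0\le t\le 9,\quad j=1,2.\tag{5.1}
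$$
If the allocation is constant on $(0,\eta)$, one line receives a rate of at least 9. That line has $U_j(t)=9t$ for small $t$, contrary to (5.1).

The same happens in the MIP. One line receives at least $9h$ in the first step, and by (4.2) it releases $9h$. Its downstream queue at time $1+h$ is then at least
$$
18+9h-8(1+h)=10+h .
$$
Hence the program is infeasible.

To obtain an admissible flow, send all inflow at $o$ during $[2^{-k-1},2^{-k})$ to line 1 when $k$ is even, and to line 2 when $k$ is odd. A line that is fed during $[\sigma,2\sigma]$ receives $18\sigma$. By (2.3), it releases this amount at rate 9 during $[\sigma,3\sigma]$, and it is not fed again before time $4\sigma$. Its upstream queue is at most $9\sigma\le9/2$. At the end of each busy period,
$$
U_j(3\sigma)=18\sigma\left(1+\tfrac14+\tfrac1{16}+\cdots\right)=24\sigma=8\cdot3\sigma .
$$
The function $U_j(t)-8t$ increases in busy periods and decreases in idle periods, so (5.1) holds.

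By (2.1), the downstream queue at time $1+t$ is the larger of
$$
10+U_j(t)-8t\qquad\text{and}\qquad\max_{0\le\tau\le t}\{U_j(t)-U_j(\tau)-8(t-\tau)\}.
$$
The first is at most 10 by (5.1). The second is at most $U_j(t)/9\le2$, because $\dot U_j\le9$. The flow is admissible. ∎

**Remark 5.2.** The example does not contradict the exactness result of [15, §3.2], which concerns a prescribed piecewise affine inflow. The loss occurs when the control is restricted to the grid. By Proposition 4.1, the modified program (4.1), (4.3) is feasible for this network at every step $h$ dividing 1.

## 6. Conclusion

The Lax formula solves the dynamics of a continuous supply chain network explicitly once the routing is given. Choosing the routing is much harder. When buffered and bufferless processors are combined, an acyclic network with one product can encode an arbitrary computation within a fixed horizon. Feasibility is then undecidable, and the optimal throughput cannot be approximated. A small change to the MIP gives upper bounds that converge, although no algorithm can certify their accuracy in general.

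Our reduction uses bufferless processors to impose constraints on rates. We do not know whether feasibility is decidable when every buffer size is positive. Section 5 shows that a decision procedure for that case would still have to account for infinitely many switches.
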